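# A KANTOROVICH THEOREM WITHOUT SECOND ORDER CONDITIONS FOR THE LAGRANGIAN ALGORITHM IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithms of Rosen and Kreuser and of Robinson minimize the Lagrangian subject to linearized constraints. For convex programs with a bounded solution set we prove a Kantorovich-type theorem which needs no lower bound on curvature. It assumes independent constraint gradients, a Lipschitz condition, positive starting multipliers (or a substitute), and an explicit starting test containing no Hessian condition number. Multipliers, objective values and constraint violations then converge with order at least 3/2, and an example shows that 3/2 is exact. If the Lagrangian is strongly convex, the same test gives quadratic convergence. A damped version is also given. When a multiplier exists, and the variables are bounded or a growth condition holds, its lower bounds converge to the optimal value from every start with positive multipliers.

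## 1. INTRODUCTION

Rosen and Kreuser (72) and Robinson (72) proposed solving a nonlinear program through a sequence of linearly constrained problems whose objective is the Lagrangian. The theorem of Rosen and Kreuser concerns convex programs and gives a starting test for quadratic convergence. The residual it admits is proportional to $R^{-3}$, where $R$ bounds the condition number of the Hessian of the Lagrangian.

Robinson's local theorem assumes independent active gradients, strict complementarity and second order sufficiency. Izmailov and Solodov (10) replaced the first two assumptions by uniqueness of the multiplier, and Izmailov and Kurennoy (13) treated functions with only Lipschitz first derivatives. Two-phase and globally convergent versions appear in [Rosen, 78], [Best et al., 81] and [Friedlander, Saunders, 05]. These local theories allow nonconvex problems. However, every rate known to us rests on a second order condition or on an error bound for the Kuhn-Tucker system, as for Newton's method.

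We show that for convex programs the algorithm is superlinear without any such condition. The Lagrangian may be flat to infinite order at the solution, and the solution need not be unique. With independent constraint gradients, positive multipliers and Lipschitz gradients, an explicit test free of $R$ gives order 3/2 for the multipliers and function values. This order cannot be improved. Newton's method has no such property, since it is only linear on $t^4$.

When the Lagrangian is strongly convex we recover quadratic convergence, and the admissible gradient residual is proportional to $R^{-1/2}$. In the last section we treat inactive constraints and prove a global theorem for a damped algorithm, along a line suggested in Remark 2.3.2 of [Rosen, Kreuser, 72].

Several tools are borrowed. We use the distances of Bregman (67) and the three-point identity of Chen and Teboulle (93). Our averaging of lower bounds resembles the estimate sequences in [Nesterov, 04]. Growth of the dual function is known to make the augmented Lagrangian method superlinear when its penalty tends to infinity [Luque, 84], [Cui, Sun, Toh, 17]. We use such growth with no increasing penalty.

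## 2. THE ALGORITHM AND ASSUMPTIONS

### 2.1 The Problem

We consider

$$\min\ \phi_0(x)\quad\text{subject to}\quad \phi_j(x)\le 0,\quad j=1,\dots,m,$$

where each $\phi_j$ is convex and differentiable on $E^n$. The solution set $X^*$ is assumed nonempty and bounded, and $\phi^*$ is the optimal value. All level sets of

$$\max\{\phi_0-\phi^*,\phi_1,\dots,\phi_m\}\tag{2.1.1}$$

are then bounded, because a finite convex function with one nonempty bounded level set has only bounded level sets [Rockafellar, 70, Corollary 8.7.1].

### 2.2 Definitions

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $a_+=\max(a,0)$ componentwise. Put

$$\phi=(\phi_1,\dots,\phi_m)',\quad J=[\nabla\phi_1,\dots,\nabla\phi_m],\quad J^\dagger=(J'J)^{-1}J',\quad \psi(x,u)=\phi_0(x)+u'\phi(x).$$

The linearization errors, or Bregman distances, are

$$D_j(z,x)=\phi_j(z)-\phi_j(x)-\nabla\phi_j(x)'(z-x)\ge0,\qquad D=(D_1,\dots,D_m)'.$$

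The linearization error of $\psi(\cdot,u)$ is $B_u=D_0+u'D$. We write $B=B_{\lambda^0}$, where $\lambda^0$ is the starting multiplier. Finally, let

$$h^k(z)=\phi(z)-D(z,x^k),$$

$$F_k(z)=\psi(z,\lambda^k)-(\lambda^k)'h^k(z)=\phi_0(z)+(\lambda^k)'D(z,x^k).$$

Thus $h^k$ is the linearization of $\phi$ at $x^k$.

### 2.3 The Algorithm

Step 0: Choose $x^0$ and $\lambda^0\ge0$.

Step 1: Let $x^{k+1}$ be any minimizer of $F_k(x)$ subject to $h^k(x)\le0$, and let $\omega^k\ge0$ be its multiplier.

Step 2: Compute $\lambda^{k+1}$ by one of the rules

$$\text{(A)}\quad\lambda^{k+1}=\big(-J^\dagger(x^{k+1})\nabla\phi_0(x^{k+1})\big)_+,\qquad\qquad\text{(B)}\quad\lambda^{k+1}=\omega^k,$$

and return to Step 1.

**Remark 2.3.1**

Rule (B) gives Robinson's algorithm. When $\omega^k>0$, Step 1 amounts to minimizing $\psi(x,\lambda^k)$ subject to $h^k(x)=0$. With positive multipliers, rule (A) therefore gives the algorithm in Section 5 of [Rosen, Kreuser, 72].

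**Remark 2.3.2**

Section 2.3 of that report minimizes $\psi(x,\lambda^k)$ subject to $h^k(x)\le0$. We avoid this form because its estimate 3.0.2, which implies $|\phi(x^1)|=O(|x^1-x^0|^2)$, can fail. Take

$$\phi_0=-x_1,\qquad\phi_1=x_1+x_1^2+x_1x_2+x_2^2,\qquad x^0=(0,-\epsilon).$$

The solution is the origin, and the least squares multiplier at $x^0$ is $1+\epsilon+O(\epsilon^2)$. The unconstrained minimizer of the Lagrangian is $\epsilon(-2/3,1/3)+O(\epsilon^2)$. It is feasible, so it equals $x^1$, and $\phi_1(x^1)\sim-2\epsilon/3$.

### 2.4 Assumptions

Let $w\in E^m$ be positive and put $\|u\|=\max_j|u_j|/w_j$. Let $\beta,\gamma,M$ be positive numbers, and put $S=\{z\mid B(z,x^0)\le3\gamma\}$. We assume:

**2.4.1** $\psi(\cdot,\lambda^0-w)$ is convex.

**2.4.2** $\|u\|\le\beta\,|J(x^0)u|$ for all $u$.

**2.4.3** $\psi(z,\lambda^0)\ge\phi^*-\gamma+\frac12B(z,x^0)$ for all $z$.

**2.4.4** $\nabla\psi(\cdot,\lambda^0)$ has Lipschitz constant $M$ on the set $\Omega$ of points within distance $2\sqrt{\gamma/M}$ of $S$.

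If $\lambda^0>0$, then 2.4.1 holds automatically with $w=\lambda^0$. Other weights can accommodate zero multipliers. For instance, $w_j=\mu/(mL)$ serves if $\psi(\cdot,\lambda^0)$ is strongly convex with modulus $\mu$ and each $\nabla\phi_j$ has Lipschitz constant $L$. Assumption 2.4.1 says that $w'D\le B$, so

$$|u'D|\le\|u\|B,\qquad|B_u-B|\le\|u-\lambda^0\|B.\tag{2.4.5}$$

Assumption 2.4.3 is equivalent to $\gamma\ge\phi^*-\psi(x^0,\lambda^0)+\eta$, where

$$\eta=\sup_z\left\{-\nabla\psi(x^0,\lambda^0)'(z-x^0)-\tfrac12B(z,x^0)\right\}.$$

One unconstrained convex minimization gives $\eta$, and any feasible point gives an upper bound for $\phi^*$. Lemma 3.7 removes the need for a feasible point.

## 3. CONVERGENCE THEOREM

**Theorem 3.0.** Let assumptions 2.4 hold for problem 2.1, and suppose that

$$\theta\equiv16\,\beta\sqrt{M\gamma}\le\tfrac14.\tag{3.0.1}$$

Put

$$\tau_k=\tfrac1{16}\,\theta^{(3/2)^k},\qquad\gamma_k=\frac{\tau_k^2}{\beta^2M}.$$

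Then the problem has a unique multiplier $\lambda^*$, and algorithm 2.3 is well defined with either rule. For all $k\ge0$ and $x^*\in X^*$,

$$x^k\in S,\qquad\|\lambda^k-\lambda^*\|\le3\tau_k,\qquad B(x^*,x^k)\le2\gamma_k,\tag{3.0.2}$$

$$-3\|\lambda^*\|\gamma_k\le\phi_0(x^{k+1})-\phi^*\le\gamma_k,\qquad w'\phi(x^{k+1})_+\le3\gamma_k.\tag{3.0.3}$$

The distance from $x^k$ to $X^*$ tends to zero.

If, in addition, $\psi(\cdot,\lambda^0)$ is strongly convex on $S$ with modulus $\mu$, then the errors

$$e_k=\max\left\{\|\lambda^k-\lambda^*\|,\ \beta\sqrt{2MB(x^*,x^k)}\right\}$$

satisfy

$$e_{k+1}\le8\sqrt{M/\mu}\;e_k^2,\qquad|x^k-x^*|\le\frac{e_k}{\beta\sqrt{M\mu}}.\tag{3.0.4}$$

**Proof:** We reproduce inequality 2.4.3 at each iterate, with a smaller $\gamma$ and an auxiliary multiplier. This takes six lemmas. Note that

$$\gamma_0=\gamma,\qquad\tau_k\le\tfrac1{64},\qquad\gamma_{k+1}=16\tau_k\gamma_k,\qquad\tau_k^2\le\tau_{k+1}/32.$$

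Fix $x^*\in X^*$ and let $J^*=J(x^*)$. Since $\psi(x^*,u)\le\phi^*$ for $u\ge0$, assumption 2.4.3 gives $B(x^*,x^0)\le2\gamma$. Hence $x^*\in S$, and by 2.4.4

$$B(x^*+e,x^*)\le\tfrac12M|e|^2\qquad\text{for }|e|\le2\sqrt{\gamma/M}.\tag{3.0.5}$$

**Lemma 3.1:** If $b=B(x^*,x)\le2\gamma$, then

(a) $|(J(x)-J^*)u|\le2\sqrt{Mb}\,\|u\|$ for all $u$;

(b) $|\nabla\psi(x,u)-\nabla\psi(x^*,u)|\le(1+\|u-\lambda^0\|)\sqrt{2Mb}$ for $u\ge0$;

(c) $\|u\|\le1.1\,\beta\,|J(x)u|$ for all $u$.

Proof: Let $f$ be convex with linearization error $D_f$. Expanding $D_f(x^*+e,x)\ge0$ gives

$$(\nabla f(x)-\nabla f(x^*))'e\le D_f(x^*,x)+D_f(x^*+e,x^*).$$

Apply this to $\phi_j$, using $e$ or $-e$ according to the sign of $u_j$. Multiply by $|u_j|$ and sum. By 2.4.5 and 3.0.5,

$$e'(J(x)-J^*)u\le\|u\|(b+M|e|^2).$$

Maximizing over $|e|=\sqrt{b/M}$ gives (a). For $f=\psi(\cdot,u)$ the right side of the first inequality is at most $(1+\|u-\lambda^0\|)(b+\frac12M|e|^2)$, and $|e|=\sqrt{2b/M}$ gives (b). If $b=0$, let $e\to0$ in both arguments.

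Using (a) at $x$ and at $x^0$, we obtain

$$\beta|J(x)u|\ge\big(1-4\beta\sqrt{2M\gamma}\big)\|u\|\ge\big(1-\sqrt2/16\big)\|u\|,$$

which implies (c). ∎

By (c), $J^*$ has independent columns. A multiplier $\lambda^*$ therefore exists and is unique. By convexity it does not depend on $x^*$, and $\psi(\cdot,\lambda^*)\ge\phi^*$.

**Lemma 3.2:** If $u\ge0$, $0<\varepsilon\le\gamma$ and $\psi(\cdot,u)\ge\phi^*-\varepsilon$, then

$$\|u-\lambda^*\|\le2\beta\sqrt{M\varepsilon}.$$

Proof: We have $\nabla\psi(x^*,u)=J^*(u-\lambda^*)$. Take $e$ of length $\sqrt{2\varepsilon/M}$ opposite to this vector. Then

$$\phi^*-\varepsilon\le\psi(x^*+e,u)\le\phi^*-|e|\,|J^*(u-\lambda^*)|+(1+\|u-\lambda^0\|)\varepsilon.$$

With $t=\beta\sqrt{M\varepsilon}\le1/64$, Lemma 3.1(c) yields

$$\|u-\lambda^*\|\le0.8\,t\,(2+\|u-\lambda^0\|).$$

The case $u=\lambda^0$, $\varepsilon=\gamma$ shows that $\|\lambda^0-\lambda^*\|\le1/32$. In general, therefore,

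$$(1-0.8t)\|u-\lambda^*\|\le0.8\,t\,(2+\tfrac1{32}),$$

and the lemma follows. ∎

Call the index $k$ *good* if $\|\lambda^k-\lambda^*\|\le3\tau_k$ and there is a $\pi\ge0$ such that

$$\psi(z,\pi)\ge\phi^*-\gamma_k+\tfrac12B(z,x^k)\qquad\text{for all }z.\tag{3.2.1}$$

The index 0 is good, with $\pi=\lambda^0$. In the next four lemmas $k$ is good, and we write $y,\lambda,\tau,F,h$ for $x^k,\lambda^k,\tau_k,F_k,h^k$. Setting $z=x^*$ in 3.2.1 and using Lemma 3.2, we have

$$B(x^*,y)\le2\gamma_k,\quad\|\pi-\lambda^*\|\le2\tau,\quad\|\pi-\lambda\|\le5\tau,\quad\|\lambda-\lambda^0\|\le\tfrac5{64}.\tag{3.2.2}$$

**Lemma 3.3:** The subproblem is solvable. If $x$ is a solution, $\omega$ its multiplier and $v=F(x)$, then

$$\phi^*-v\le\frac{6\tau}{1-4\tau}\,\gamma_k,\tag{3.3.1}$$

$$\psi(z,\omega)=v+B_\lambda(z,x)+(\omega-\lambda)'D(z,y)\qquad\text{for all }z.\tag{3.3.2}$$

Proof: The point $x^*$ is feasible for the subproblem. For any feasible $z$ and any $u\ge0$ we have $\phi(z)\le D(z,y)$, and hence

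$$\psi(z,u)\le F(z)+\|u-\lambda\|B(z,y).\tag{3.3.3}$$

Taking $u=\pi$ and using 3.2.1 gives

$$(\tfrac12-5\tau)B(z,y)\le F(z)-\phi^*+\gamma_k.\tag{3.3.4}$$

On the feasible set, $\phi_0\le F$ and $w_j\phi_j\le B(\cdot,y)$. So 2.1.1 is bounded above on each feasible level set of $F$. These sets are therefore compact, and a solution exists. It has a multiplier because the constraints are linear, and the multiplier is unique by Lemma 3.1(c).

With $u=\lambda^*$, 3.3.3 gives $\phi^*-v\le3\tau B(x,y)$. Combining this with 3.3.4,

$$(\tfrac12-5\tau)(\phi^*-v)\le3\tau\big(\gamma_k-(\phi^*-v)\big),$$

which is 3.3.1.

The function $F+\omega'h$ differs from $\psi(\cdot,\lambda)$ by an affine function, and it is stationary at $x$ with value $v$. Hence it equals $v+B_\lambda(\cdot,x)$. Adding $(\omega-\lambda)'D(\cdot,y)$ gives 3.3.2. ∎

**Lemma 3.4:** Inequality 3.2.1 holds at index $k+1$ for some $\pi^+\ge0$. Moreover $x=x^{k+1}$ lies in $S$ and satisfies 3.0.3.

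Proof: Put

$$s=2\|\omega-\lambda\|,\qquad\pi^+=\frac{\omega+s\pi}{1+s}.$$

The last term of 3.3.2 is at least $-\frac s2B(z,y)$. Adding $s$ times 3.2.1 cancels it and leaves

$$(1+s)\,\psi(z,\pi^+)\ge v+s(\phi^*-\gamma_k)+B_\lambda(z,x).\tag{3.4.1}$$

By 3.3.1, $v\ge\phi^*-\gamma_k$. Thus $\psi(\cdot,\pi^+)\ge\phi^*-\gamma_k$, and Lemma 3.2 gives $\|\pi^+-\lambda^*\|\le2\tau$. Since $\omega=\pi^++s(\pi^+-\pi)$, it follows that $s/2\le5\tau+4s\tau$. Therefore

$$s\le\frac{10\tau}{1-8\tau}<\frac15.$$

In particular $B_\lambda/(1+s)\ge\frac{59}{64}\cdot\frac56B\ge\frac12B$.

Let $c=6\tau/(1-4\tau)<1$. The quotient $(c+s)/(1+s)$ increases with $s$, so

$$\frac{c+s}{1+s}\le\frac{c(1-8\tau)+10\tau}{1+2\tau}\le16\tau.$$

Dividing 3.4.1 by $1+s$ and using 3.3.1 now gives

$$\psi(z,\pi^+)\ge\phi^*-\gamma_{k+1}+\tfrac12B(z,x).$$

Next, 3.3.2 at $z=x^*$ gives $v\le\phi^*+s\gamma_k\le\phi^*+\gamma_k/5$. Then 3.3.4 gives $B(x,y)\le3\gamma_k$. The bounds 3.0.3 follow from

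$$\phi^*-(\lambda^*)'\phi(x)\le\phi_0(x)\le v,\qquad w'\phi(x)_+\le B(x,y).$$

Finally, 2.4.3 and 3.3.3 with $u=\lambda^0$ give

$$\tfrac12B(x,x^0)\le\gamma+\tfrac15\gamma+\tfrac{15}{64}\gamma<\tfrac32\gamma,$$

so $x\in S$. ∎

Write $g_k=\beta\sqrt{2MB(x^*,x^k)}$. By 3.2.1 at $z=x^*$, we have $g_k\le2\tau_k$ and $g_{k+1}\le2\tau_{k+1}$.

**Lemma 3.5:** Both $\|\omega-\lambda^*\|$ and $\|\lambda^{k+1}-\lambda^*\|$ are at most

$$1.2\,g_{k+1}+1.6\,g_k\|\lambda-\lambda^*\|\le3\tau_{k+1}.$$

Proof: The Kuhn-Tucker conditions give $\nabla\psi(x,\lambda)=-J(y)(\omega-\lambda)$ and $\nabla\psi(x^*,\lambda)=J^*(\lambda-\lambda^*)$. Hence

$$J(y)(\omega-\lambda^*)=-[\nabla\psi(x,\lambda)-\nabla\psi(x^*,\lambda)]+(J(y)-J^*)(\lambda-\lambda^*).\tag{3.5.1}$$

By Lemma 3.1,

$$\|\omega-\lambda^*\|\le1.1\left(\tfrac{69}{64}\,g_{k+1}+\sqrt2\,g_k\|\lambda-\lambda^*\|\right).$$

This covers $\omega$ and rule (B).

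For rule (A), let $u=-J^\dagger(x)\nabla\phi_0(x)$, which exists by Lemma 3.1(c). The vector $J(x)(u-\lambda^*)$ is an orthogonal projection of $-\nabla\psi(x,\lambda^*)$. Lemma 3.1(b),(c) therefore give $\|u-\lambda^*\|\le1.1\cdot\frac{33}{32}g_{k+1}$. Replacing $u$ by $u_+$ does not increase this distance.

Lastly, the stated bound is at most $2.4\tau_{k+1}+9.6\tau_k^2\le2.7\tau_{k+1}$. ∎

**Lemma 3.6:** Under the strong convexity hypothesis, 3.0.4 holds.

Proof: The points $x^*,y,x$ lie in $S$, so the distance bound in 3.0.4 holds at $k$ and $k+1$. Let $R=M/\mu\ge1$. We have

$$J(y)'(x-x^*)=h(x)-\phi(x^*)+D(x^*,y),$$

and complementarity gives $(\omega-\lambda^*)'(h(x)-\phi(x^*))\ge0$. Taking the inner product of 3.5.1 with $x-x^*$ therefore gives

$$B_\lambda(x^*,x)+B_\lambda(x,x^*)\le\|\omega-\lambda^*\|B(x^*,y)+\sqrt2\,|x-x^*|\,e_k^2/\beta.$$

Drop the second term on the left, multiply by $2\beta^2M$, and use Lemma 3.5. With $g=g_{k+1}$,

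$$\tfrac{59}{64}\,g^2\le\big(1.2+2\sqrt{2R}\big)\,g\,e_k^2+1.6\,e_k^4.$$

If $g>5\sqrt R\,e_k^2$, the right side would be below $0.9g^2$, which is impossible. So $g\le5\sqrt R\,e_k^2$, and Lemma 3.5 gives $\|\lambda^{k+1}-\lambda^*\|\le7.6\sqrt R\,e_k^2$. ∎

By Lemmas 3.3–3.5 and induction, every index is good, and 3.0.2 and 3.0.3 hold. By 3.0.3 and the boundedness of the level sets of 2.1.1, the sequence $x^k$ is bounded and its limit points lie in $X^*$. Lemma 3.6 completes the proof of the theorem. ∎

If $w=\lambda^0$, these bounds show that all $\lambda^k$ and $\omega^k$ are positive, so Remark 2.3.1 applies at every step.

Two further lemmas concern the starting test. The first expresses it through residuals.

**Lemma 3.7:** Let $\lambda^0=-J^\dagger(x^0)\nabla\phi_0(x^0)\ge0$ and $\nu=\sum_jw_j|\phi_j(x^0)|$. If $\gamma\ge\eta+\beta^2M\nu^2$, then 2.4.3 follows from 2.4.1, 2.4.2, 2.4.4 and 3.0.1.

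Proof: Put $P=J^\dagger(x^0)'$ and $\|q\|_*=\sum_j w_j|q_j|$. Writing $Pq=J(x^0)u$, we have $|Pq|^2=u'q\le\beta|Pq|\,\|q\|_*$. Thus $|Pq|\le\beta\|q\|_*$. Also $\beta^2M\nu\le\beta\sqrt{M\gamma}\le1/64$.

For $\|q\|_*\le\sqrt2\,\nu$ we have $|Pq|\le\sqrt{2\gamma/M}$, so 2.4.4 gives

$$B(x^0+Pq,x^0)\le\beta^2M\nu^2\le\nu/64.$$

Hence $q\mapsto-\phi(x^0)-D(x^0+Pq,x^0)$ maps this ball into itself. By Brouwer's theorem it has a fixed point $q$, and $\hat x=x^0+Pq$ satisfies $\phi(\hat x)=0$. Since $P'\nabla\psi(x^0,\lambda^0)=0$,

$$\phi^*\le\psi(\hat x,\lambda^0)\le\psi(x^0,\lambda^0)+\beta^2M\nu^2.\qquad∎$$

In particular, let $w=\lambda^0>0$ be the least squares multiplier at a nonoptimal $x^0$, and put

$$\gamma=|\nabla\psi(x^0,\lambda^0)|^2/\mu+\beta^2M\nu^2.$$

Suppose the Hessian of $\psi(\cdot,\lambda^0)$ has eigenvalues in $[\mu,M]$ on the ball of radius $5\sqrt{\gamma/\mu}$ about $x^0$. This ball contains $\Omega$. The concave function defining $\eta$ vanishes at its center and is negative on its boundary, so $\eta\le|\nabla\psi(x^0,\lambda^0)|^2/\mu$. With $R=M/\mu$, the whole theorem therefore applies as soon as

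$$R\,\beta^2|\nabla\psi(x^0,\lambda^0)|^2+(\beta^2M\nu)^2\le64^{-2}.\tag{3.7.1}$$

**Lemma 3.8:** Suppose that $\lambda^*>0$ is a multiplier, that $J(x^*)$ has independent columns, and that the set $Z$ of minimizers of $\psi(\cdot,\lambda^*)$ is bounded. Suppose all gradients are Lipschitz near $Z$. Then, as $(x^0,\lambda^0)\to(x^*,\lambda^*)$, assumptions 2.4 hold with $w=\lambda^0$, fixed $\beta$ and $M$, and $\gamma\to0$. The set $S$ eventually lies in any given neighborhood of $Z$.

Proof: The convex functions $B(\cdot,x^0)$ and $\psi(\cdot,\lambda^0)-\frac12B(\cdot,x^0)$ converge uniformly on bounded sets to

$$\psi(\cdot,\lambda^*)-\phi^*\qquad\text{and}\qquad\tfrac12\big(\psi(\cdot,\lambda^*)+\phi^*\big).$$

On the boundary of a compact convex neighborhood of $Z$, both limits exceed their minima by a positive amount. By convexity, the infimum of the second function tends to $\phi^*$, so we may take $\gamma\to0$. For the same reason $S$, and then $\Omega$, eventually lie in that neighborhood. Continuity of $J$ gives 2.4.2. ∎

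## 4. NUMERICAL EXAMPLE AND SHARPNESS

### 4.1 The Example of Rosen and Kreuser

Their three-variable example has $\lambda^*=(.5,1)$, constraint gradients $(.3,.4,.2)$ and $(.5,.3,.6)$ at the solution, and Lagrangian Hessian $\mathrm{diag}(.65,.5,.7)$. Evaluating the constants at the solution gives $\beta\approx7.4$, $M=.7$ and $\mu=.5$.

With these values 3.7.1 holds when $|\nabla\psi|\le10^{-3}$ and $|\phi|\le2\times10^{-4}$. Their test requires $.63|\phi|+|\nabla\psi|\le.66\times10^{-6}$.

Our $\beta$ includes the weights, and is at most theirs divided by $\min_jw_j$. We do not claim a larger starting region when some weight is very small.

### 4.2 The Order 3/2 Is Exact

Let $r$ be an even convex $C^2$ function with $r(0)=0$ and $r(t)=e^{-1/|t|}$ for $0<|t|\le1/4$. For $x=(u,t)\in E^2$ put

$$\phi_0=-u+\tfrac12u^2+\tfrac12(r(t)-u)_+^2,\qquad\phi_1=u+\tfrac12r(t)^2.$$

Both functions are convex with locally Lipschitz gradients. The only solution is the origin, $\lambda^*=1$, and Lemma 3.8 applies with $Z=\{0\}$.

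**Proposition 4.2.** Let $x^0=(0,t_0)$ with $t_0>0$ small, and let $\lambda^0$ be the least squares multiplier. Then the hypotheses of the first part of Theorem 3.0 hold, and under either rule

$$\frac{\lambda^{k+1}-1}{(\lambda^k-1)^{3/2}}\to\frac{\sqrt2}3,\qquad\frac{t_{k+1}}{t_k}\to\frac23.$$

Proof: Direct calculation gives $\lambda^0-1\sim r(t_0)$, so the theorem applies by Lemma 3.8. Consequently $x^k\to0$ and $\lambda^k,\omega^k\to1$, both as $k\to\infty$ and uniformly in $k$ as $t_0\to0$. The asymptotic symbols below refer to either limit.

We prove by induction that

$$t_k>0,\qquad\tfrac12\le(\lambda^k-1)/r(t_k)\le2.$$

Write $y=t_k$, $\rho=r(y)$, $(u,t)=x^{k+1}$, $r=r(t)$, $p=(r-u)_+$, $\lambda=\lambda^k$ and $\omega=\omega^k$. Let $f(\cdot)=\frac12r(\cdot)^2$, and denote derivatives by dots. Since $\omega>0$, the Kuhn-Tucker conditions are

$$u=-f(y)-\dot f(y)(t-y),\qquad\omega-1=p-u,\qquad(p+\lambda r)\,\dot r(t)=(\lambda-\omega)\dot f(y).$$

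Here $\dot f(y)=\rho^2/y^2$, so the first equation gives $u=o(\rho^{7/4})$. The third gives $|\dot f(t)|=o(\dot f(y))$. Hence $|t|<y$ and $r^2=t^2|\dot f(t)|=o(\rho^2)$.

The second equation now gives $\omega-1=o(\rho)$, so $\lambda-\omega\sim\lambda-1>0$. Thus $t>0$ and

$$(p+\lambda r)\,r/t^2\sim(\lambda-1)\rho^2/y^2.\tag{4.2.1}$$

The right side has exact order $\rho^3/y^2$. If $t\le4y/7$, the left side would be $O(\rho^{7/2}/y^2)$, since $r$ and $\dot r$ are increasing. Hence $4y/7<t<y$, and so $u=o(r)$.

It follows that $\omega-1\sim r$ and that the left side of 4.2.1 is asymptotic to $2r^2/t^2$. Taking logarithms gives $2/t=3/y+O(1)$, so $t/y\to2/3$.

The least squares multiplier at $x^{k+1}$ is

$$\frac{\omega-p\,\dot r(t)\dot f(t)}{1+\dot f(t)^2}=\omega+O(r^4/t^4).$$

Under both rules, then, $\lambda^{k+1}-1\sim r$, which closes the induction. As $k\to\infty$ we also have $\lambda-1\sim\rho$, and 4.2.1 becomes $r^2\sim\frac29\rho^3$. ∎

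Thus the exponent 3/2 cannot be raised under assumptions 2.4. The example also shows that these assumptions do not give a superlinear rate for $|x^k-x^*|$.

### 4.3 A Zero Multiplier

Let $\phi_0=\frac12u^2+\frac{25}{486}t^4$ and $\phi_1=u+t^2$. The only solution is the origin, where the constraint is active with nonzero gradient and $\lambda^*=0$.

If $\lambda^k=\frac59t_k^2>0$, substitution in the Kuhn-Tucker conditions shows that the subproblem has the unique solution $(-\frac15t_k^2,\frac35t_k)$, with multiplier $\frac15t_k^2=\frac59t_{k+1}^2$. Under rule (B) the multipliers converge only linearly. So strict complementarity cannot be dropped from Theorem 5.1 below.

## 5. EXTENSION AND COMPARISON

Assumption 2.4.2, like the corresponding assumption of Rosen and Kreuser, involves the gradients of all the constraints. We now allow arbitrary inactive constraints, under the following condition.

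**(H)** The solution $x^*$ is unique. The gradients of the constraints active at $x^*$ are independent, and their multipliers are positive.

Let $A$ be the active set. By convexity, $x^*$ is also the only solution of the *reduced problem*, in which the constraints outside $A$ are deleted.

The first result is the convex case of Robinson's theorem with the second order condition removed and the order lowered to 3/2.

**Theorem 5.1.** Let (H) hold for problem 2.1, and let all gradients be Lipschitz near $x^*$. If $(x^0,\lambda^0)$ is close enough to $(x^*,\lambda^*)$ and $\lambda^0\ge0$, then algorithm 2.3 with rule (B) is well defined and $x^k\to x^*$. For some $q<1$,

$$|\lambda^k-\lambda^*|+|\phi_0(x^k)-\phi^*|+|\phi(x^k)_+|=O\big(q^{(3/2)^k}\big).$$

Proof: The subproblem formed at $(x^*,\lambda^*)$ has objective $\phi^*+B_{\lambda^*}(x,x^*)-(\lambda^*)'h(x)$ and optimal value $\phi^*$. Any solution $x$ has $h_j(x)=D_j(x,x^*)=0$ for $j\in A$. It therefore solves the reduced problem and equals $x^*$. By (H), this subproblem has a strictly feasible point.

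Let $(x^0,\lambda^0)\to(x^*,\lambda^*)$, and restrict the first subproblem to a closed ball about $x^*$. By strict feasibility, every limit of its minimizers solves the limiting subproblem, so these minimizers tend to $x^*$. By convexity they are then exactly the unrestricted minimizers. Thus $x^1\to x^*$, and eventually $\lambda_j^1=0$ for $j\notin A$. Stationarity and independence give $\lambda^1\to\lambda^*$. If $A$ is empty, then $x^k=x^*$ and $\lambda^k=0$ for $k\ge2$, and we are done.

Otherwise, add $(|x-x^*|-\rho)_+^2$ to the objective of the reduced problem, where the gradients are Lipschitz on the ball of radius $2\rho$ about $x^*$. Lemma 3.8 and Theorem 3.0 apply to this auxiliary problem, started at $(x^1,\lambda^1)$. By 3.0.3 with $\gamma\to0$, all solutions of all its subproblems lie in an arbitrarily small neighborhood of $x^*$.

In that neighborhood the added term vanishes and the linearizations of the deleted constraints hold strictly. So each original subproblem coincides with the auxiliary one near the solution set of the latter. By convexity they have the same solutions, and the same multipliers once zeros are appended. The estimates now follow from 3.0.2 and 3.0.3. ∎

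We turn to arbitrary starting points. Let $X$ be a polyhedron containing $X^*$ in its interior, and suppose that

$$\sum_{j=0}^m\phi_j(x)\big/|x|\to\infty\qquad\text{as }|x|\to\infty\text{ in }X.\tag{5.2.1}$$

This is vacuous if $X$ is a bounded box. It holds with $X=E^n$ if one of the functions is strongly convex. The damped algorithm is as follows.

Step 0: Choose any $x^0\in X$ and any $\lambda^0>0$.

Step 1: Let

$$\Lambda_k=\left\{u\ \middle|\ \tfrac23\lambda^k\le u\le\tfrac43\lambda^k,\ \ u\ge\lambda^0/(k+1)\right\}.$$

Find a saddle point $(x^{k+1},\omega^k)$, with value $v_k$, of

$$\min_{x\in X}\ \max_{u\in\Lambda_k}\ \psi(x,\lambda^k)+(u-\lambda^k)'h^k(x).$$

Step 2: Put $\delta_k=\max_j|\omega_j^k-\lambda_j^k|/\lambda_j^k$ and

$$\lambda^{k+1}=\lambda^k+\frac{\omega^k-\lambda^k}{1+2\delta_k},$$

and return to Step 1.

With slack variables, Step 1 is a linearly constrained problem of the elastic type used by Friedlander and Saunders (05). Step 2 has the form of the damped Newton step [Nesterov, 04]. No line search or problem constant is needed. Define

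$$\ell_0=\min_{z\in X}\left\{\psi(z,\lambda^0)-\tfrac12(\lambda^0)'D(z,x^0)\right\},\qquad\ell_{k+1}=\frac{v_k+2\delta_k\ell_k}{1+2\delta_k},\qquad\varepsilon_k=\phi^*-\ell_k.$$

**Theorem 5.2.** Suppose problem 2.1 has a multiplier $\lambda^*$, and let $X$ be as above.

(a) The damped algorithm is well defined, and $\ell_k$ is nondecreasing with limit $\phi^*$.

(b) Under (H), $(x^k,\lambda^k)\to(x^*,\lambda^*)$.

(c) If (H) holds and all constraints are active, then $h^k(x^{k+1})=0$ for large $k$, and $\varepsilon_{k+1}=o(\varepsilon_k)$. If the gradients are also Lipschitz near $x^*$, then $\varepsilon_{k+1}=O(\varepsilon_k^{3/2})$ and $|\lambda^k-\lambda^*|=O(\varepsilon_k^{1/2})$.

Proof: (a) Each $\phi_j$ has an affine minorant. By 5.2.1, any positive combination of $\phi_0,\dots,\phi_m$ plus an affine function is therefore coercive on $X$. Hence $\ell_0$ is finite and the saddle points exist. By induction $\lambda^k\in\Lambda_k$, and clearly $\delta_k\le1/3$. We claim that

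$$\psi(z,\lambda^k)\ge\ell_k+\tfrac12(\lambda^k)'D(z,x^k)\qquad\text{for all }z\in X.\tag{5.2.2}$$

This holds for $k=0$. Assume it for $k$, and omit the index $k$ from $\lambda,\omega,\delta,v,\ell$. Optimality of $x^{k+1}$ gives, as in 3.3.2,

$$\psi(z,\omega)\ge v+\lambda'D(z,x^{k+1})-\delta\,\lambda'D(z,x^k).$$

Add $2\delta$ times 5.2.2 and divide by $1+2\delta$. Since $(1+2\delta)\lambda^{k+1}\le(1+3\delta)\lambda\le2\lambda$, the result implies 5.2.2 for $k+1$.

Let $d(u)=\inf_X\psi(\cdot,u)$ and $\Delta=\lambda'D(x^{k+1},x^k)$. By 5.2.2, $\ell\le d(\lambda)\le\phi^*$ and $v\ge\psi(x^{k+1},\lambda)\ge\ell+\Delta/2$. Therefore

$$\ell_{k+1}-\ell\ge\tfrac35(v-\ell)\ge\tfrac3{10}\Delta\ge0.\tag{5.2.3}$$

For $u\in\Lambda_k$ we have

$$d(u)\le\psi(x^{k+1},u)\le v+\Delta/3\le\ell+\tfrac53(v-\ell).$$

So $\ell_{k+1}-\ell\ge\frac9{25}(d(u)-\ell)$.

Choose $C\ge1$ with $\lambda^*\le C\lambda^0$, and put

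$$\bar u=\frac{k\lambda^*+\lambda^0}{k+1},\qquad\alpha_k=\frac1{3C(k+1)}.$$

Then $\lambda^0/(k+1)\le\bar u\le C(k+1)\lambda$, so $u=\lambda+\alpha_k(\bar u-\lambda)$ lies in $\Lambda_k$. Concavity of $d$ gives $d(\bar u)\ge\phi^*-\varepsilon_0/(k+1)$, and then

$$\varepsilon_k-\varepsilon_{k+1}\ge\tfrac9{25}\,\alpha_k\left(\varepsilon_k-\frac{\varepsilon_0}{k+1}\right).$$

The $\varepsilon_k$ are nonnegative and nonincreasing, and $\sum\alpha_k=\infty$. Hence $\varepsilon_k\to0$.

(b) Since $x^*$ is interior to $X$, the maximizers of $d$ over $u\ge0$ are the multipliers. Thus the closed concave function $d$ has the unique maximizer $\lambda^*$, and $d(\lambda^k)\to\phi^*$ implies $\lambda^k\to\lambda^*$.

For $j\in A$ and large $k$, the bound $u_j\ge\lambda^0_j/(k+1)$ is redundant. Then 5.2.2 gives

$$v-\ell\ge\tfrac12\Delta+\tfrac13\sum_{j\in A}\lambda_j|h_j^k(x^{k+1})|\ge\tfrac13\sum_{j\in A}\lambda_j|\phi_j(x^{k+1})|.$$

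The left side tends to zero by 5.2.3. Also $\psi(x^{k+1},\lambda^k)\le v_k\to\phi^*$, and $\lambda_j^k\to0$ for $j\notin A$. Let $G$ be the maximum of $\phi_0-\phi^*$ and the $\phi_j$ with $j\in A$. Using affine minorants of the other constraints, we find

$$G(x^{k+1})\le o(1)\,(1+|x^{k+1}|).$$

The convex function $G$ vanishes at $x^*$ and is positive elsewhere. Outside any neighborhood of $x^*$ it therefore exceeds a positive multiple of $|x-x^*|$. Hence $x^k\to x^*$.

(c) Now $\lambda^*>0$, and

$$\delta_k\le\tfrac53\max_j|\lambda_j^{k+1}-\lambda_j^k|/\lambda_j^k\to0.$$

So $\omega^k$ is eventually interior to $\Lambda_k$, which forces $h^k(x^{k+1})=0$.

Put $\sigma_k=\max_j|\lambda_j^*-\lambda_j^k|/\lambda_j^k$. Then $\phi^*\le\psi(x^{k+1},\lambda^*)\le v+\sigma_k\Delta$, and $\Delta\le\frac{10}3\varepsilon_k$ by 5.2.3. Therefore

$$\varepsilon_{k+1}\le\left(\tfrac{10}3\sigma_k+2\delta_k\right)\varepsilon_k=o(\varepsilon_k).$$

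With Lipschitz gradients there is a constant $C_1>0$ such that, for small $e$,

$$\phi^*-\varepsilon_k\le\psi(x^*+e,\lambda^k)\le\phi^*+e'J^*(\lambda^k-\lambda^*)+C_1|e|^2.$$

The choice $e=-J^*(\lambda^k-\lambda^*)/(2C_1)$ gives $|\lambda^k-\lambda^*|=O(\varepsilon_k^{1/2})$. Hence $\sigma_k$ and $\delta_k$ are $O(\varepsilon_k^{1/2})$, which completes the proof. ∎

The method of Friedlander and Saunders also covers nonconvex problems, but it adjusts a quadratic penalty and its rate assumes second order sufficiency. Theorem 5.2(c) needs convexity and, as in [Rosen, Kreuser, 72], that all constraints be active. In return it gives superlinear convergence of the lower bounds from every start, for functions which are merely differentiable.

With inactive constraints we prove no superlinear rate for the damped algorithm. In that case, under (H) and with Lipschitz gradients, Theorems 5.1 and 5.2(b) show that Robinson's algorithm has order at least 3/2 when started from any sufficiently late damped iterate.
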